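# Halfway There! Tight Limits for Maximum Induced Cardinality in Long Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum induced cardinality (MIC) objective scores a set of $k$ items by the expected size of a sample from the determinantal point process restricted to it. Liu et al. (WWW 2021) maximize it over a sliding window of length $n$ using $\tilde O(k\sqrt n)$ stored items. Their approximation ratio is below $1/2$ and decays with the eigenvalues of the kernel. We determine how far the ratio and the dependence on $n$ can be improved when $k$ is fixed and $n$ grows.

For $k\ge2$, a ratio of $\frac12+\frac1{\sqrt{2k}}$ requires $\Omega_k(n)$ stored items, even in insertion-only streams. For large $k$, every constant above $1/2$ requires linear memory even on kernels with unit diagonal. Conversely, if the diagonal lies in $[1/\Lambda,\Lambda]$, a deterministic sliding window algorithm attains $\frac12+\Omega(k^{-1/2})$. Its memory depends only on $k$ and $\Lambda$, and is exponential in a polynomial of $k$. Finally, suppose the diagonal is only bounded below and the kernel is accessed through an oracle. Then, for large $k$, every fixed ratio strictly between $1/3$ and $4/9$ takes $\Theta_k(\sqrt n)$ stored items.

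**Keywords:** determinantal point process, maximum induced cardinality, sliding windows, memory lower bounds

## 1 INTRODUCTION

A recommender that fills $k$ slots from a long stream must discard most candidates before it knows what they would be shown with. If the objective rewards diversity, later arrivals can make a discarded item valuable. We ask how much of the resulting loss is unavoidable.

*Maximum induced cardinality.* A determinantal point process (DPP) with positive semi-definite kernel $L$ picks a set $E$ with probability proportional to $\det L_E$ [14]. Gillenwater et al. [11] proposed recommending the $k$-set $S$ from which such a user picks the most items in expectation. That expectation is

$$f(S)=\operatorname{Tr}\big(I-(I+L_S)^{-1}\big).$$

The function $f$ is monotone and fractionally subadditive, but not submodular. The diagonal entry $L_{ii}$ is the squared relevance score of item $i$.

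*Earlier work on streams.* Liu et al. [15] gave two algorithms for MIC. InsertOnly stores $\tilde O(k)$ items, and the sliding window algorithm Mantis stores $\tilde O(k\sqrt n)$. Their guarantee is

$$\frac{\alpha}{1+\alpha},\qquad \alpha=\frac{1+\lambda_{k,O}}{(1+\lambda_{1,G})(1+\lambda_{1,O+G})},$$

where $G$ is the output, $O$ is optimal, and $\lambda_{i,S}$ is the $i$-th largest eigenvalue of $L_S$. This is at most $1/(2+\lambda_{1,G})$. It is therefore at most $1/3$ for cosine and Gaussian kernels, which have unit diagonal. We know of no published improvement and no published memory lower bound for MIC.

For monotone submodular functions the streaming threshold is $1/2$ [2, 10], and memory exponential in $k$ gives $k/(2k-1)-\varepsilon$ [12]. The hard functions in that literature are not of the form $f$, and the algorithms need submodularity. Mantis follows the $\sqrt n$-memory scheme of Epasto et al. [9]. A general sliding window reduction for subadditive objectives uses less memory but loses a constant factor [6]. The coresets and online algorithms of [4, 13] concern the determinant.

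*Our contributions.*

- **The ratio cannot go far above one half.** Exceeding $\beta_k=\frac12\big(1+\frac1{\sqrt{2k}+1}\big)^2<\frac12+\frac1{\sqrt{2k}}$ takes linear memory. For example, $\beta_{10}<0.7$.
- **One half can be exceeded without the $\sqrt n$.** For bounded relevance scores, ratio $\frac12+\Omega(k^{-1/2})$ is attainable with memory independent of $n$. Hence the best ratio attainable with $o(n)$ memory for every fixed $\Lambda$ is $\frac12+\Theta(k^{-1/2})$, in both stream models.
- **The $\sqrt n$ is needed when scores are unbounded.** In the oracle model of [15], and for large $k$, it is necessary and sufficient for ratios strictly between $1/3$ and $4/9$.

| Diagonal of $L$ | Ratio | Stored items | Theorem |
|---|---|---|---|
| in $[1,\Lambda(k,\varepsilon)]$ | $\beta_k+\varepsilon$ | $\Omega(\varepsilon n/k)$ | 3.1 |
| all $1$, with $k\ge k_0(\varepsilon)$ | $\frac12+\varepsilon$ | $\Omega_\varepsilon(n)$ | 3.3 |
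| in $[1/\Lambda,\Lambda]$ | $\frac12+\Omega(k^{-1/2})$ | $O_{k,\Lambda}(1)$ | 4.2 |
| at least $1$ | $\frac13+\frac3{\sqrt k}+\varepsilon$ | $\Omega_{k,\varepsilon}(\sqrt n)$ | 3.4 |
| at least $1$ | $\frac49-O(k^{-1/2})$ | $O_k(\sqrt n)$ | 4.5 |

**Table 1: The lower bounds hold for randomized algorithms on insertion-only streams. The algorithms are deterministic and handle sliding windows.**

Our algorithms have very large constants. Their purpose is to show how tight the lower bounds are, and they do not replace Mantis in practice.

*Origins of the methods.* Agarwal and Sharathkumar [1] obtained a factor $\sqrt2$ for streaming farthest neighbors using enclosing balls, and matched it by hiding a point among nearly orthogonal ones. We use both ideas. Our lower bounds hide many points at once, by repeatedly tilting one long axis. Our data structure shrinks balls by the center-moving step of Bădoiu and Clarkson [3], and a new trace inequality turns its guarantee into a bound on MIC. Theorem 3.4 compares a run with an unperturbed run, as in oracle lower bounds for metric problems [7, 16]. Theorem 4.5 uses the block buffering of [9, 15] and the rounding of Dereziński et al. [8].

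## 2 BACKGROUND

*Notation.* Items are vectors in a Euclidean space of arbitrary dimension, which we take to be at least $k$. The kernel $L$ is their Gram matrix. We identify a set of items with the matrix having them as columns, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Put $\phi(t)=t/(1+t)$ and $\Phi(A)=\operatorname{Tr}\phi(A)$, so that $f(V)=\Phi(V^TV)=\Phi(VV^T)$.

*Properties of the objective.* On positive semi-definite matrices, $\Phi$ is monotone and concave. It also satisfies Rotfel'd's inequality $\Phi(A+B)\le\Phi(A)+\Phi(B)$; see [5]. With $R=(I+A)^{-1}$, expanding the square shows that for every square matrix $Z$,

$$\|I-Z\|^2+\operatorname{Tr}(ZAZ^T)=\Phi(A)+\operatorname{Tr}\big((Z-R)(I+A)(Z-R)^T\big).\tag{1}$$

Hence $f(V)=\min_Z\big(\|I-Z\|^2+\|ZV\|^2\big)$, and the minimizer is a contraction. The triangle inequality then gives

$$\big|\sqrt{f(V)}-\sqrt{f(V')}\big|\le\|V-V'\|.\tag{2}$$

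Taking $Z$ to be the projection away from the columns of $V_0$ gives

$$f(V_0+U)\le\operatorname{rank}V_0+\|U\|^2.\tag{3}$$

*Memory model.* As in [15], memory is the number of stored items, and an oracle returns kernel entries among the stored items and the arriving one. A discarded item cannot be recovered. An item is *live* if it is among the last $n$ arrivals. The output is a set of at most $k$ stored live items, and $\mathrm{OPT}$ is the best value of at most $k$ live items. Expired items may be kept for comparisons, and they count toward memory.

A randomized algorithm has ratio $\rho$ if its expected value is at least $\rho\cdot\mathrm{OPT}$ on every stream. Our lower bounds allow unlimited computation and free storage of all past oracle answers. They use insertion-only streams of length $n\ge k$, so they also apply to windows of length $n$.

Sliding window algorithms need some lower bound on the diagonal. If $k=1$ and the norms tend to zero fast enough, only the oldest live item is an acceptable answer.

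## 3 LOWER BOUNDS FOR MAXIMIZING INDUCED CARDINALITY

### 3.1 Beating one half

Suppose all items are very long and lie near one axis. The axis contributes $1$ to the objective, and the rest comes from deviations from the axis. Much longer items arriving later can tilt the axis, which changes the deviations of items that have already gone.

**Theorem 3.1.** *For every $k\ge2$ and $\varepsilon>0$ there is a $\Lambda$ with the following property. Any algorithm with ratio $\beta_k+\varepsilon$ on streams of length $n$ with $1\le L_{ii}\le\Lambda$ stores at least $\varepsilon n/(4k)$ items.*

We evaluate the optimum with the following lemma.

**Lemma 3.2.** *Let $y_1,\dots,y_r,u_1,\dots,u_p$ depend on a parameter $M\to\infty$. Suppose that $\|y_i\|\to\infty$, that $\|u_j\|^2\to w$, and that the vectors $y_i/\|y_i\|$ and $u_j$ converge to mutually orthogonal vectors. If $x_j=u_j+\sum_i o(1)\,y_i$, then*

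$$\liminf f(\{y_1,\dots,y_r,x_1,\dots,x_p\})\ge r+p\,\phi(w).$$

*Proof.* The matrix of the set is $V=[Y,U]\,T$ with $T\to I$. Let $\hat Y$ be $Y$ with normalized columns. For every fixed $R$ and large $M$,

$$VV^T\succeq(1-o(1))\,(R\,\hat Y\hat Y^T+UU^T).$$

The value of $\Phi$ on the right tends to $r\phi(R)+p\phi(w)$. Now let $R\to\infty$. □

*Proof of Theorem 3.1.* Let $N=\lfloor(n-1)/(k-1)\rfloor\ge n/(2k)$, $z=1/\sqrt{2k}$ and $a=\sqrt{z/2}$. Take orthonormal vectors $g_1$ and $e_{j,i}$ for $j\in[k-1]$, $i\in[N]$. Draw $t_1,\dots,t_{k-1}$ independently and uniformly from $[N]$. For large $M$, define

$$x_{j,i}=M^jg_j+a\,e_{j,i},\qquad g_{j+1}=g_j-aM^{-j}e_{j,t_j}.$$

Block $j$ of the stream is $x_{j,1},\dots,x_{j,N}$. After the $k-1$ blocks, the stream is filled with copies of $y=M^kg$, where $g=g_k$. Call $x_{j,t_j}$ *hidden*.

Every item has the form $x=\mu_xg+u_x$ with $\mu_x>0$. Here $u_y=0$, and for $x=x_{j,i}$,

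$$\mu_x=M^j,\qquad u_x=a\Big(e_{j,i}+\sum_{l\ge j}M^{j-l}e_{l,t_l}\Big).$$

Put $\eta=a^2/(M^2-1)$. Then $\|u_x\|^2\le2z+\eta$ for hidden items and $\|u_x\|^2\le z+\eta$ for all others. Lemma 3.2, applied to $y$ and the hidden items, gives

$$\mathrm{OPT}\ge1+(k-1)\phi(2z)-o(1).\tag{4}$$

The Gram matrix of these $k$ items does not depend on $N$ or on the $t_j$, so neither does the error term.

Now let $S=g\mu^T+U$ be any set of at most $k$ items, of which $q$ are hidden. Let $\hat\mu=\mu/\|\mu\|$ and $\Pi=I-\hat\mu\hat\mu^T$, so that $S\Pi=U\Pi$. The vectors $u_x$ have nonnegative inner products, and therefore

$$\|U\Pi\|^2=\|U\|^2-\|U\hat\mu\|^2\le\sum_{x\in S}(1-\hat\mu_x^2)\|u_x\|^2\le(k-1)(z+\eta)+qz.$$

Cauchy interlacing gives $f(S)\le1+f(U\Pi)$. The matrix $U\Pi$ has rank at most $k-1$, and $\phi$ is concave and 1-Lipschitz. So

$$f(S)\le1+(k-1)\phi(z)+k\eta+qz.\tag{5}$$

Suppose the algorithm stores at most $s$ items. Nothing up to the end of block $j$ depends on $t_j$. Hence the hidden item of that block is in memory at that moment with probability at most $s/N$. The output thus has $\mathbb E q\le(k-1)s/N$.

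For our choice of $z$,

$$\frac{1+(k-1)\phi(z)}{1+(k-1)\phi(2z)}=\frac{(1+kz)(1+2z)}{(1+z)(1+2kz)}=\beta_k.$$

Also $\mathrm{OPT}\ge(k-1)z$ for large $M$, because $z\le1/2$. By (4) and (5), there is an $M=M(k,\varepsilon)$ for which the expected ratio is at most $\beta_k+\varepsilon/2+s/N$. Therefore $s\ge\varepsilon N/2$. All squared norms lie in $[1,2M^{2k}]$. □

Normalizing the kernel does not remove the barrier.

**Theorem 3.3.** *For every $\varepsilon>0$ there are $k_0$ and $c>0$ such that, for all $k\ge k_0$, any algorithm with ratio $\frac12+\varepsilon$ on kernels with unit diagonal stores at least $cn$ items.*

*Proof.* Use the construction above with a large integer $\ell=\ell(\varepsilon)$ in place of $k$. Fix $M$ so that $\eta\le z/\ell$ and the optimum is at least $(\ell-1)\phi(2z)$. Let $k$ be so large that $p=\lfloor k/\ell\rfloor\ge\max(\ell,2M^{2\ell})$.

Start from the stream of length $\lfloor n/p\rfloor$, and let $e'$ be a new orthogonal unit vector. Replace each item $x$ by $p$ copies of the unit vector

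$$x/\sqrt p+\sqrt{1-\|x\|^2/p}\;e'.$$

Pad to length $n$ with copies of the last item. The original block size $N$ satisfies $pN\ge n/(4\ell)$.

Take all copies of the $\ell$ optimal items. Deleting their $e'$ coordinate can only decrease the Gram matrix, and it restores the original $VV^T$. Hence $\mathrm{OPT}\ge(\ell-1)\phi(2z)$.

If the output $S$ contains $q$ copies of hidden items, then (3) gives

$$f(S)\le2+(\ell+1)(z+\eta)+qz/p.$$

As before, $\mathbb Eq\le\ell s/N$. As $\ell\to\infty$, we have $z\to0$ and $\ell z\to\infty$. For large $\ell$ the expected ratio is therefore at most $\frac12+\frac\varepsilon2+4\ell s/n$. □

### 3.2 Unbounded relevance scores

Without an upper bound on the norms, the axis can be tilted once every $\sqrt n$ arrivals. A second axis then aligns a third deviation with the first two.

**Theorem 3.4.** *Let $k\ge3$ and $\varepsilon>0$. In the oracle model, any algorithm with ratio $\frac13+\frac3{\sqrt k}+\varepsilon$ on all streams of length $n$ with $L_{ii}\ge1$ stores $\Omega(\varepsilon\sqrt n/k^{3/2})$ items.*

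*Proof.* Let $N=\lfloor\sqrt{(n-2)/(k-2)}\rfloor$, $z=1/\sqrt k$ and $a=\sqrt{z/3}$. The stream has $k-2$ phases, each with $N$ blocks of $N$ items. Number the blocks $1,\dots,B$ in stream order.

Take unit vectors $g_1$ and $g_1'$, and unit vectors $e_x$, $e'_b$, $e''_j$ for every item $x$, block $b$ and phase $j$. In each phase $j$, independently choose a uniformly random item $x_j$. Let $b_j$ be its block, and set

$$e_{x_j}=e'_{b_j}=e''_j.$$

Apart from these identifications, all the vectors are orthogonal. An item in block $b$ of phase $j$ is

$$x=M^bg_b+M^jg'_j+ae_x,\quad\text{where}\quad g_{b+1}=g_b-aM^{-b}e'_b,\quad g'_{j+1}=g'_j-aM^{-j}e''_j.$$

Write $g=g_{B+1}$ and $g'=g'_{k-1}$. The stream ends with $M^{B+1}g$ and copies of $M^{k-1}g'$.

In terms of the final axes,

$$x=M^bg+M^jg'+a(e_x+e'_b+e''_j)+O(1/M).$$

Lemma 3.2 gives $\mathrm{OPT}\ge k\phi(3z)-o(1)$. By (3), a $k$-set that avoids all blocks $b_j$ has value at most $2+kz+o(1)$. The quotient tends to

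$$\tfrac13\big(1+\tfrac2{\sqrt k}\big)\big(1+\tfrac3{\sqr k}\big)<\tfrac13+\tfrac3{\sqrt k}.$$

It remains to bound the probability that an item of block $b_j$ survives phase $j$. Fix the algorithm's coins and the choices in earlier phases. Consider the *reference run*, in which no identification is made in phase $j$. This run does not depend on $x_j$.

No item up to the end of phase $j$ involves $e''_j$. The vector $e_{x_j}$ occurs only in $x_j$, and $e'_{b_j}$ occurs only after block $b_j$. So until the phase ends, the true and reference kernels differ only between $x_j$ and items of later blocks. If the reference run has discarded $x_j$ by the end of block $b_j$, the two runs agree throughout the phase.

With memory $s$, the reference run holds $x_j$ at the end of its block with probability at most $s/N$. It holds some item of $b_j$ at the end of the phase with probability at most $s/N$. Thus the true output meets one of the blocks $b_j$ with probability at most $2ks/N$. For large $M$ this forces $s\ge\varepsilon N/(2k)$. □

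## 4 MATCHING ALGORITHMS FOR SLIDING WINDOW STREAMS

### 4.1 A summary that does not grow with the window

Our summary is a tree of shrinking balls. Its parameters are an integer $m\ge2k$, a root radius $\rho_0$ and a leaf radius $\rho_{\min}$. The root is centered at $0$ and must contain all inputs.

A node with center $c$ and radius $\rho>\rho_{\min}$ stores an *open* list and a *closed* list of items called *pivots*. Both lists start empty. Each pivot $y$ has two child nodes, with centers $c\pm(y-c)/m$ and radius $\rho\sqrt{1-m^{-2}}$. Nodes of radius at most $\rho_{\min}$ are leaves.

**Algorithm 1** Insert(node $u$, item $x$)

```
1: if u is a leaf then
2:     store x at u, keeping only the k newest items
3: else if x lies in the ball of a child v of an open pivot of u then
4:     Insert(v, x) for one such v
5: else
6:     add x to the open list and create its two empty children
7:     if the open list has m + 1 pivots then
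8:         discard the closed list and all its subtrees
9:         make the open list the closed list; start an empty open list
```

The depth is at most $h=\lceil2m^2\ln(\rho_0/\rho_{\min})\rceil$, so the tree stores at most $(4m+4)^{h+1}$ items. Every center is a combination of at most $h$ stored pivots. An insertion therefore needs only $\operatorname{poly}(m,h)$ oracle calls.

**Lemma 4.1.** *At all times, every discarded item $x$ satisfies one of the following.*

*(a) There are $k$ stored items, newer than $x$, within distance $2\rho_{\min}$ of $x$.*

*(b) There are $c$ and $\rho$ with $\|x-c\|\le\rho$, and $m$ stored items $c+\pi_1,\dots,c+\pi_m$ newer than $x$, such that*

$$(1-2m^{-2})\rho^2\le\|\pi_l\|^2\le\rho^2\quad\text{and}\quad\sum_l\pi_l\pi_l^T\preceq2\rho^2I.$$

*Proof.* Among the nodes that $x$ visited, take the deepest one that still exists. If it is a leaf, (a) holds. Otherwise, the list that was open there when $x$ arrived has been discarded. All $m+1$ pivots in the present closed list are therefore newer than $x$.

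Let $c+\zeta$ and $c+\pi$ be two of these pivots, in order of arrival. The test in line 3 failed, so $\|\pi\pm\zeta/m\|^2>(1-m^{-2})\rho^2$ for both signs. Since $\|\zeta\|\le\rho$,

$$\|\pi\|^2-\tfrac2m|\langle\pi,\zeta\rangle|>(1-2m^{-2})\rho^2.$$

This gives the norm bound for every pivot except the first. Since $\|\pi\|\le\rho$, it also gives $|\langle\pi,\zeta\rangle|<\rho^2/m$. The Gram matrix of the last $m$ vectors $\pi$ thus has absolute row sums at most $2\rho^2$, which proves (b). □

The lemma compares $x$ directly with items stored now. Errors therefore do not accumulate when those items are later replaced.

### 4.2 Bounded relevance scores

**Theorem 4.2.** *For kernels with $1/\Lambda\le L_{ii}\le\Lambda$, there is a deterministic sliding window algorithm with ratio $\frac12+10^{-5}/\sqrt k$ that stores $(2k\Lambda)^{O(k^4\log2k)}$ items.*

The algorithm sets

$$\varepsilon=10^{-6}/\sqrt k,\qquad m=\lceil17k/\varepsilon^2\rceil,\qquad\rho_0=\sqrt\Lambda,\qquad\rho_{\min}=\varepsilon/\sqrt{8k\Lambda}.$$

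It keeps one tree for each value of $\lfloor\log_{1.1}L_{ii}\rfloor$. It answers a query by exhaustive search over the stored live items. The memory bound follows from Section 4.1.

In the analysis, we replace a discarded item $c+p$ by a stored item $c+\pi$, with $\pi$ almost orthogonal to everything else in the solution. The first lemma finds these replacements.

**Lemma 4.3.** *Consider at most $k$ slots. Each slot $j$ holds either a stored live item $c_j$, in which case $\rho_j=0$, or a ball $(c_j,\rho_j)$ given by Lemma 4.1(b) for a live item. The stored items are distinct, but balls may repeat. Let $C$ have columns $c_j$, and let $D=\operatorname{diag}(\rho_j^2)$.*

*We can choose a pivot from each ball so that the resulting set $S$ consists of distinct live items and, for some matrix $W$,*

$$W^TW=C^TC+D,\qquad\|S-W\|^2\le\varepsilon^2\operatorname{Tr}D.$$

*Proof.* Process the balls in order. Let $H$ be the span of all the $c_j$ and of the vectors $\pi$ chosen so far. Then $\dim H\le2k$, so the current ball has $\sum_l\|P_H\pi_l\|^2\le4k\rho^2$. At least $m/2$ of its pivots are unused, and one of those has $\|P_H\pi\|^2\le8k\rho^2/m$. It follows that $\|P_{H^\perp}\pi\|^2\ge(1-9k/m)\rho^2$.

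Rescale $P_{H^\perp}\pi$ to a vector $\pi^*$ of length $\rho$. Then $\|\pi-\pi^*\|^2\le17k\rho^2/m\le\varepsilon^2\rho^2$. The vectors $\pi^*$ are orthogonal to each other and to all the $c_j$. Let $W$ have columns $c_j+\pi_j^*$, with $\pi_j^*=0$ in the slots holding items. □

The second lemma bounds what the replacements lose. Its proof is in the appendix.

**Lemma 4.3'.** *Let $V=C+P$, where $P$ has columns $p_j$. Let $D$ be diagonal with $\|p_j\|^2\le D_{jj}\le2$, and put $G=C^TC+D$. Then*

$$f(V)\le2\Phi(G)-\|\phi(G)\|^2/51^2.$$

*Proof of Theorem 4.2.* Let $O$ be optimal, and apply Lemma 4.1 to its discarded items.

Suppose first that one of the resulting balls has $\rho^2>2$. Apply Lemma 4.3 with this ball in all $k$ slots, so that $W^TW\succeq\rho^2I$. Scaling by $\sqrt2/\rho<1$ and using (2),

$$\sqrt{f(S)}\ge\sqrt{f(\sqrt2\,S/\rho)}\ge\sqrt{2k/3}-\varepsilon\sqrt{2k}.$$

Thus $f(S)\ge0.6k\ge0.6\,\mathrm{OPT}$.

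Now suppose all the balls have $\rho^2\le2$. Replace each item of type (a) by one of its $k$ stored neighbors, keeping all items distinct. Call the result $V$. Since $\mathrm{OPT}\ge1/(2\Lambda)$,

$$\|V-O\|\le2\rho_{\min}\sqrt k\le\varepsilon\sqrt{\mathrm{OPT}}.$$

By (2), $f(V)\ge(1-\varepsilon)^2\mathrm{OPT}$.

Apply Lemma 4.3 to the stored items of $V$ and the balls of its remaining items. Put $G=W^TW$. Since $\operatorname{Tr}D\le3\Phi(D)\le3\Phi(G)$, inequality (2) gives $f(S)\ge(1-2\varepsilon)^2\Phi(G)$. We compare $\Phi(G)$ with $f(V)$ in two cases.

If $G$ has an eigenvalue of at least $1/2$, then $\|\phi(G)\|\ge1/3$. Also $\|\phi(G)\|\ge\Phi(G)/\sqrt k$ by Cauchy–Schwarz. Lemma 4.3' yields

$$\Phi(G)\ge\Big(\frac12+\frac1{12\cdot51^2\sqrt k}\Big)f(V).\tag{6}$$

Otherwise $\Phi(G)\ge\frac23\operatorname{Tr}G$. Corresponding columns of $V$ and $S$ belong to the same tree, so

$$f(V)\le\|V\|^2\le1.1\|S\|^2\le1.1(1+\varepsilon)^2\operatorname{Tr}G.$$

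Hence $\Phi(G)\ge0.6f(V)$, and (6) holds again.

The ratio is at least $1-6\varepsilon$ times the coefficient in (6). This exceeds $\frac12+10^{-5}/\sqrt k$. □

### 4.3 Unbounded relevance scores

**Theorem 4.5.** *For every $k$ and $\varepsilon>0$, there is a deterministic sliding window algorithm for kernels with $L_{ii}\ge1$ that stores $O_{k,\varepsilon}(\sqrt n)$ items and has ratio*

$$\frac{4/9-\varepsilon}{1+1/(2\sqrt k)}.$$

*On insertion-only streams of length at most $n$, the constant $4/9$ can be replaced by $1/2$.*

The algorithm buffers $\sqrt n$ items at a time, projects out their few long directions, and runs Algorithm 1 on the bounded remainder. The details are in the appendix. With Theorem 3.4, this shows that each fixed ratio in $(1/3,4/9)$ takes $\Theta_k(\sqrt n)$ items once $k$ is large.

## 5 CONCLUSION

For fixed $k$ and bounded relevance scores, the guarantee of Mantis can be raised to $\frac12+\Theta(k^{-1/2})$ with memory independent of the window. Sublinear memory allows no more. For unbounded scores and large $k$, the $\sqrt n$ dependence is necessary for any constant ratio above $1/3$.

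We have not determined the coefficient of $k^{-1/2}$. We also do not know whether $4/9$ can be raised to $1/2$ in sliding windows with unbounded scores.

## A APPENDIX

### Proof of Lemma 4.3'

Let $A=C^TC$. Obtain $B$ from $P^TP$ by raising its diagonal to $D$. Then $V^TV\preceq2A+2B$. Put

$$\sigma=2\Phi(G)-\Phi(2A+2B),\qquad Y=\phi(G).$$

It suffices to show that $\sigma\ge\|Y\|^2/51^2$.

Let $J=I+2D$ and $X=I+2B$. Apply (1) to the matrix $2B$ with $Z=J^{-1}$. Since $J$ is diagonal, the left side equals $\Phi(2D)$. Hence $\Phi(2D)-\Phi(2B)\ge\|X^{-1}-J^{-1}\|^2$. Concavity gives $2\Phi(G)\ge\Phi(2A)+\Phi(2D)$. Together with Rotfel'd's inequality, these imply

$$\sigma\ge\|X^{-1}-J^{-1}\|^2.\tag{7}$$

Next take $Z=(I+G)^{-1}$ and $E=I-Z^2$. Then $E\succeq0$ and $\|E\|\le2\|Y\|$. By (1),

$$\Phi(G)=\|Y\|^2+\operatorname{Tr}(GZ^2),\qquad\Phi(2A+2B)\le\|Y\|^2+2\operatorname{Tr}\big((A+B)Z^2\big).$$

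Since $\operatorname{Tr}B=\operatorname{Tr}D$, it follows that

$$\|Y\|^2\le\sigma+\operatorname{Tr}\big((J-X)E\big).$$

Expanding $(J-X)X^{-1}(J-X)\succeq0$ gives $J-X\preceq J(X^{-1}-J^{-1})J$. Using $J\preceq5I$ and (7), we obtain

$$\|Y\|^2\le\sigma+50\sqrt\sigma\,\|Y\|.$$

Therefore $\|Y\|\le51\sqrt\sigma$. □

### Proof of Theorem 4.5

We choose a large $K$, and then large $m$ and $1/\eta$, all in terms of $k$ and $\varepsilon$. Below, $o(1)$ denotes an error that these choices make arbitrarily small, uniformly over streams. Additive errors suffice because $\mathrm{OPT}\ge1/2$.

*Spread sets.* Call a set *spread* if each member is at distance more than $K$ from the span of the others. The inverse Gram matrix of a spread set has diagonal entries below $K^{-2}$. So a spread set of size at most $k$ has least singular value above $K/\sqrt k$, and a spread $k$-set has value at least $k(1-K^{-2})$.

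A finite set with no spread subset of size $r+1$ lies within distance $K$ of a subspace of dimension at most $r$. This is clear if its rank is at most $r$. Otherwise take $r+1$ items of maximum volume. One of them is within $K$ of the span of the other $r$, and by maximality so is every item.

*The algorithm.* Cut the stream into blocks of $\lceil\sqrt n\rceil$ items, and keep the unfinished block in full. When a block ends, do the following for each $r=0,\dots,k-1$.

1. Let $X_r$ be its longest suffix with no spread subset of size $r+1$. If $X_r$ is not the whole block, store a spread $(r+1)$-set from the suffix that is one item longer.
2. Take a subspace $H_r$ of dimension at most $r$ within distance $K$ of all of $X_r$. Write each $x\in X_r$ as $a_x+b_x$, with $a_x\in H_r$ and $\|b_x\|\le K$.
3. Store items whose vectors $a_x$ form a maximum-volume basis of the span of all the $a_x$. By Cramer's rule, every $a_x$ has coordinates in $[-1,1]$ in this basis.
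4. Partition $X_r$ by a grid of mesh $\eta$ on these coordinates. For each cell, feed the vectors $b_x$ in stream order to Algorithm 1, with $\rho_0=K$ and $\rho_{\min}=\eta$. Store the items it keeps.

Discard the rest of the block, and drop blocks once they have fully expired. This stores $O_{k,\varepsilon}(\sqrt n)$ items. Answer a query by exhaustive search over the set $\mathcal C$ of stored live items.

If $\mathcal C$ contains a spread $k$-set we are done, so assume it does not. Then every finished, fully live block equals its $X_{k-1}$, and we use its summary of index $k-1$.

For the partly expired block, let $r$ be least such that $X_r$ contains its live part. Such an $r\le k-1$ exists, and $\mathcal C$ contains a spread $r$-set. For this block we use the summary of index $r$, and put $H=H_r$. If there is no such block, put $r=0$ and $H=\{0\}$.

*A fractional solution.* Let $F(t)$ be the maximum of $\Phi\big(t\sum_{x\in\mathcal C}w_xxx^T\big)$ over $w\in[0,1]^{\mathcal C}$ with $\sum w_x\le k$. By continuity, there is a $t\in(0,1)$ such that $F(t)=\tau k$, where $\tau=1-t$. Fix a maximizer $w$, and let $A=t\sum w_xxx^T$.

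We use the following result of [8]. Let $p\in[0,1]^{\mathcal C}$ and $A=\sum p_xxx^T$. Let $T$ be the DPP with marginal kernel $\big(\sqrt{p_xp_y}\,x^T(I+A)^{-1}y\big)_{x,y}$. Independently, let $T'$ contain each $x$ independently with probability $p_x$. Then $S=T\cup T'$ satisfies

$$\mathbb E(I+SS^T)^{-1}\preceq(I+A)^{-1}.$$

Take $p=tw$, so that $\mathbb Ef(S)\ge\tau k$. The variable $|T|+|T'|$ is distributed as a sum of independent Bernoulli variables [14], with mean at most $\tau k+tk=k$. Hence $\mathbb E(|S|-k)_+\le\sqrt k/2$.

If $v$ is the value of our output, fractional subadditivity [11] gives $f(S)\le v\max(1,|S|/k)$. Thus

$$v\ge\frac{\tau k}{1+1/(2\sqrt k)}.$$

It remains to prove $\mathrm{OPT}\le\frac94\tau k+o(1)$, with $2$ in place of $\frac94$ when $r=0$. We may assume $\tau<1/2$.

*A quadratic form that bounds the optimum.* Let $Z=(I+A)^{-1}$, with eigenvalues $z_1\le z_2\le\cdots$. Let $\Sigma$ be the sum of the $k$ largest values of $\|Zx\|^2$ on $\mathcal C$, and let $\theta$ be the $k$-th largest, padding with zeros if necessary.

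The derivative of the fractional objective in $w_x$ is $t\|Zx\|^2$. Optimality of $w$ therefore gives $\sum w_x\|Zx\|^2=\Sigma$. By (1),

$$\tau k=\|I-Z\|^2+t\Sigma.\tag{8}$$

In particular $\Sigma\le k$ and $\theta\le1$. On the span of the spread $r$-set, $Z$ has operator norm at most $k/K$. Hence $z_1,\dots,z_r=o(1)$.

Let $\Pi$ be the projection onto $(ZH)^\perp$. Put $Q=Z\Pi Z$ and $|x|_Q^2=x^TQx$. Then

$$0\preceq Q\preceq Z^2,\qquad\operatorname{rank}(Z^2-Q)\le r,\qquad QH=0,\qquad\operatorname{Tr}(I-Q)\le2k.$$

We claim that every discarded live item $x$ has $|x|_Q^2\le2\theta+o(1)$.

First, any $y$ in the same cell as $x$ has $|a_x-a_y|_Q=o(1)$. In the partly expired block this quantity is zero. In the other blocks the basis items are live, so it is at most $k\eta(\sqrt k+K)$.

Now apply Lemma 4.1 to $b_x$. In case (a), one of the $k$ newer items $y$ has $|y|_Q^2\le\theta$, and $|x-y|_Q=o(1)$. This proves the claim in that case.

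In case (b), put $c'=a_x+c$. Since $\|Qc'\|\le|c'|_Q$,

$$\sum_l\Big(\pi_l^T(I-Q)\pi_l+\frac{\langle Qc',\pi_l\rangle^2}{|c'|_Q^2}\Big)\le6k\rho^2,$$

where $0/0$ is read as $0$. At least $m/2$ of the corresponding items $y$ have $|y|_Q^2\le\theta$. For one of them, the summand is at most $\xi^2\rho^2$, where $\xi^2=12k/m$. For that item,

$$\theta+o(1)\ge|c'+\pi_l|_Q^2\ge(1-3\xi)\big(|c'|_Q^2+\rho^2\big)\ge\tfrac12(1-3\xi)|x|_Q^2.$$

This proves the claim. Summing over an optimal set $O$ gives

$$\operatorname{Tr}(QOO^T)\le\sum_{x\in O\cap\mathcal C}\|Zx\|^2+2\theta\,|O\setminus\mathcal C|+o(1)\le2\Sigma+o(1).$$

*Comparing eigenvalues.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $OO^T$. By Weyl's inequality, the $(i+r)$-th smallest eigenvalue of $Q$ is at least $z_i^2$. Hence $\operatorname{Tr}(QOO^T)\ge\sum_i\lambda_{i+r}z_i^2$.

Substitute this into (8), and use $(1-z)^2+\lambda z^2\ge\phi(\lambda)$ for the indices $i>r$. For some $\tau'=\tau+o(1)$ with $\tau'\ge\tau$, we get

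$$\tau'k\ge r+\sum_{i>2r}\phi(t\lambda_i/2).$$

If $\tau'\ge1/2$ we are done. Otherwise put $\gamma=r/k\le\tau'$, and define $y\in[0,1/2)$ by $\tau'=\gamma+(1-2\gamma)y$. The average of $\phi(t\lambda_i/2)$ over $2r<i\le k$ is at most $y$.

As a function of $u=\phi(t\lambda/2)$, the value $\phi(\lambda)=2u/(t(1-u)+2u)$ is increasing and concave. Moreover,

$$t(1-y)+2y\ge1-\tau'+y=1-\gamma(1-2y).$$

Jensen's inequality now yields

$$\frac{\mathrm{OPT}}k\le2\gamma+\frac{2y(1-2\gamma)}{1-\gamma(1-2y)}\le2\tau'+2y(1-2y)\gamma\le2\tau'+\frac\gamma4.$$

This is at most $\frac94\tau'$, and it is $2\tau'$ when $r=0$. □
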